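# Sharp Velocity Estimates for Diagonal Proximal Iterations with Jointly Convex Approximations

Claude

*Autonomous unpublished manuscript*

We estimate the velocities $y_n$ of a diagonal proximal point algorithm in a Hilbert space when the approximations $f_n=F(\cdot,r_n)$ come from a function $F$ that is convex in both variables jointly. The optimal value is finite, the stepsizes are bounded, their partial sums $\sigma_n$ diverge, and $r_n$ satisfies a regularity condition met by all nonzero powers of $\sigma_n$. If the approximation gaps are summable against the stepsizes, then $\|y_n\|=o(1/\sigma_n)$. If they are of order $\sigma_n^{-\alpha}$ with $0<\alpha<1$, then $\|y_n\|=\mathcal O(\sigma_n^{-(1+\alpha)/2})$, and along bounded sequences the exponent improves to $(2+\alpha)/3$ in quadratic mean. The summability condition and both exponents are optimal for this class.

## Introduction

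Let $H$ be a real Hilbert space and let $f:H\to\mathbf R\cup\{+\infty\}$ have effective domain $D_f$ and finite infimum $f^*$. The set $\mathcal S=\operatorname{Argmin}f$ may be empty. Suppose $f$ is approximated by proper lower-semicontinuous convex functions $f_n$ sharing a domain $D$. Given $x_0\in H$, stepsizes $\lambda_n\in(0,\Lambda]$ and tolerances $\varepsilon_n\ge0$, an *inexact diagonal proximal sequence* is a sequence $\{x_n\}_{n\ge1}\subset D$ whose *velocities* satisfy

$$y_n:=\frac{x_{n-1}-x_n}{\lambda_n}\in\partial_{\varepsilon_n}f_n(x_n).\tag{1}$$

We assume throughout that $\sigma_n=\sum_{k=1}^n\lambda_k\to\infty$.

The velocity is the residual that the algorithm actually computes. For example, in an exactly solved penalty step with smooth data, $y_n$ is the gradient of the Lagrangian at $x_n$ and the current multiplier estimate.

If $f_n\equiv f$, $\varepsilon_n\equiv0$ and $\mathcal S\ne\emptyset$, then $\|y_n\|$ is nonincreasing and $\|y_n\|=\mathcal O(1/\sigma_n)$ by Brézis and Lions [7]. The best constant was conjectured in [13] and obtained in [10]. For the values, see [11].

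Much less is known for a general family $\{f_n\}$. For almost decreasing families that converge fast enough at a minimizer, Peypouquet [12, Proposition 2.1] proves $\sum\lambda_n\sigma_n\|y_n\|^2<\infty$. This gives $\|y_n\|=o(\sigma_n^{-1/2})$ when the stepsizes are bounded away from zero. The estimate $\|y_n\|=\mathcal O(1/\sigma_n)$ appears in [12, Remark 2.2] as a hypothesis, with the comment that it is hard to verify and requires a separate study for each kind of approximation.

The related results that we know do concern particular schemes. Velocity and residual rates for Tikhonov and hierarchical regularization of monotone problems are given in [6] and [5]. The closely connected question of dual convergence is studied for penalty methods in [3], [4], [9] and [2].

We ask whether the usual schemes share a structure that controls the velocities of all of them. They do: when suitably parametrized, they are convex in the variable and the parameter *jointly*. For regular parameter schedules this property yields rates for every iterate. No smoothness, coerciveness, monotonicity of $\{f_n\}$ or lower bound on the stepsizes is needed.

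The proof replaces $\|y_n\|$ by an energy that also involves a subgradient with respect to the parameter. This is a discrete relative of the Hamiltonian whose decay along generalized characteristics is used to propagate singularities of Hamilton–Jacobi equations (see [8], and [1] for concave solutions). Decay of the energy is not enough here, because its two terms may cancel. We use a stronger inequality, valid over many steps, which charges changes of velocity to the loss of energy.

Section 1 contains this inequality and the resulting local estimate. In Section 2 we derive the rates and apply them to penalties, barriers, smoothing and Tikhonov regularization. Section 3 is devoted to optimality.

## 1. An energy for the velocities $y_n$

The following two hypotheses are in force in Sections 1 and 2.

**Hypothesis $\mathbf J$:** There are a convex function $F:H\times(0,\infty)\to\mathbf R\cup\{+\infty\}$ with domain $D\times(0,\infty)$ and numbers $r_n>0$ such that $f_n=F(\cdot,r_n)$.

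**Hypothesis $\mathbf R$:** The sequence $\{r_n\}$ is strictly monotone, and there is $\kappa\ge1$ such that the slopes $\rho_n=(r_{n-1}-r_n)/\lambda_n$ satisfy, for $n\ge3$,

$$|\rho_n|\le\kappa\,\frac{r_n}{\sigma_n}\qquad\text{and}\qquad\left|\frac{\rho_n}{\rho_{n-1}}-1\right|\le\kappa\,\frac{\lambda_{n-1}+\lambda_n}{\sigma_n}.$$

Hypothesis $\mathbf R$ holds for $r_n=\sigma_n^\gamma$ with any $\gamma\neq0$, however irregular the stepsizes are. Indeed, $\rho_n=-\gamma\xi_n^{\gamma-1}$ for some $\xi_n\in(\sigma_{n-1},\sigma_n)$, and $\sigma_n/\sigma_{n-2}$ is bounded for $n\ge3$.

In Sections 1 and 2 the letter $C$ denotes positive constants that depend only on $\kappa$.

**Lemma 1.1.** *For each $n\ge1$ there is $q_n\in\mathbf R$ such that, for all $z\in H$ and $s>0$,*

$$F(z,s)\ge f_n(x_n)+\langle y_n,z-x_n\rangle+q_n(s-r_n)-\varepsilon_n.\tag{2}$$

**Proof.** The function $m(s)=\inf_z\{F(z,s)-\langle y_n,z-x_n\rangle\}$ is convex and less than $+\infty$ on $(0,\infty)$. By (1), $m(r_n)\ge f_n(x_n)-\varepsilon_n>-\infty$. Hence $m$ is finite everywhere, and any $q_n\in\partial m(r_n)$ will do. □

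Fix such numbers $q_n$, put $\varepsilon_0=0$, and write

$$v_n=f_n(x_n)-f^*,\qquad \eta_n=\frac{\varepsilon_{n-1}+\varepsilon_n}{\lambda_n},\qquad e_n=\frac{\sigma_n^2\eta_n}{\lambda_n}.$$

For $n\ge2$ define the *energy*

$$E_n=\tfrac12\|y_n\|^2+\rho_nq_n.$$

Inequality (2) at index $k\ge2$, with $(z,s)=(x_{k-1},r_{k-1})$, reads

$$v_k+\lambda_k\|y_k\|^2+\lambda_k\rho_kq_k\le v_{k-1}+\varepsilon_k.\tag{3}$$

**Lemma 1.2.** *For $2\le n<l$ we have*

$$\sum_{k=n+1}^l\lambda_k\left[\tfrac12\|y_k-y_n\|^2+E_k-\frac{\rho_k}{\rho_n}E_n+\frac12\Big(\frac{\rho_k}{\rho_n}-1\Big)\|y_n\|^2-\eta_k\right]\le0.\tag{4}$$

**Proof.** Inequality (2) at index $n$, with $(z,s)=(x_l,r_l)$, gives

$$v_n-v_l\le\sum_{k=n+1}^l\lambda_k\big(\langle y_n,y_k\rangle+\rho_kq_n\big)+\varepsilon_n.$$

Adding (3) for $k=n+1,\dots,l$, we obtain

$$\sum_{k=n+1}^l\lambda_k\big[\langle y_k-y_n,y_k\rangle+\rho_k(q_k-q_n)\big]\le\sum_{k=n}^l\varepsilon_k\le\sum_{k=n+1}^l\lambda_k\eta_k.$$

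Now use $2\langle y_k-y_n,y_k\rangle=\|y_k-y_n\|^2+\|y_k\|^2-\|y_n\|^2$ and the definition of the energy. □

For exact iterations with $r_n=\sigma_n$, the case $l=n+1$ is simply

$$E_{n+1}+\tfrac12\|y_{n+1}-y_n\|^2\le E_n.$$

If moreover $F$ does not depend on $r$, then $q_n=0$ and we recover the monotonicity of $\|y_n\|$.

We shall work on the nested windows

$$I_j=\{k\ |\ 2^{-j}T\le\sigma_k\le2^{j+1}T\},\qquad j=0,1,2,3,$$

where $T>0$. On such windows, the variation of an almost decreasing sequence is controlled by its mean.

**Lemma 1.3.** *Let $T\ge16\Lambda$ and $j\in\{1,2\}$. Let $K$ be the set of $k$ such that $k-1,k\in I_{j+1}$. Suppose that real numbers $z_k$ satisfy $z_k+c_k\le z_{k-1}+d_k$ for $k\in K$, where $c_k,d_k\ge0$. Then*

$$\max_{k\in I_j}|z_k|+\sum_{k\in I_j}\big(c_k+|z_k-z_{k-1}|\big)\le C\Big(\frac1T\sum_{k\in I_{j+1}}\lambda_k|z_k|+\sum_{k\in K}d_k\Big).$$

**Proof.** The set $I_{j+1}\setminus I_j$ consists of one block on each side of $I_j$. In each block the stepsizes add up to at least $T/8-\Lambda\ge T/16$. So there are indices $i$ in the left block and $i'$ in the right block with

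$$|z_i|,\ |z_{i'}|\le\frac{16}T\sum_{k\in I_{j+1}}\lambda_k|z_k|.$$

The numbers $t_k=z_{k-1}-z_k+d_k$ satisfy $0\le c_k\le t_k$ and $|z_k-z_{k-1}|\le t_k+d_k$. Their sum over $i<k\le i'$ is at most $|z_i|+|z_{i'}|+\sum_Kd_k$. This bounds the sum in the statement. The maximum is at most $|z_i|+\sum_{i<k\le i'}|z_k-z_{k-1}|$. □

Set

$$\psi_k=|v_k|+r_k|q_k|+e_k,\qquad\Psi(T)=\sum_{k\in I_3}\lambda_k\psi_k,$$

and define the *quadratic mean velocity*

$$W(T)=\Big(\frac1T\sum_{T\le\sigma_k\le2T}\lambda_k\|y_k\|^2\Big)^{1/2}.$$

**Proposition 1.4.** *Let $T\ge400\kappa\Lambda$.*

*i) For every $n\in I_0$ we have $T^2\|y_n\|^2+T|v_n|\le C\Psi(T)$.*

*ii) If $\{x_n\}$ has diameter at most $M$ and $\Lambda\le h\le T/(400\kappa)$, then*

$$W(T)^2\le C\Big(\frac{M^2}{h^2}+\frac{h\,\Psi(T)}{T^3}\Big).$$

**Proof.** Write $\Psi=\Psi(T)$. All indices in $I_3$ are at least $50$. For $k\in I_3$, hypothesis $\mathbf R$ and the definitions give

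$$|\rho_kq_k|\le\frac{8\kappa\psi_k}T,\qquad\eta_k\le\frac{64\lambda_k\psi_k}{T^2},\qquad\varepsilon_k\le T\eta_k,\tag{5}$$

as well as

$$\Big|\frac{\rho_k}{\rho_{k-1}}-1\Big|\le\frac{8\kappa(\lambda_{k-1}+\lambda_k)}T\le\frac1{25}.\tag{6}$$

Taking logarithms and summing, we find for $n<k$ in $I_3$ that

$$\Big|\log\frac{\rho_k}{\rho_n}\Big|\le\frac{16\kappa}T\big(2(\sigma_k-\sigma_n)+\Lambda\big).\tag{7}$$

In particular, all these ratios lie between $1/C$ and $C$.

*The values.* By (3) and (5), $v_k+\lambda_k\|y_k\|^2\le v_{k-1}+C\lambda_k\psi_k/T$ on $I_3$. Lemma 1.3 with $j=2$ yields

$$\max_{k\in I_2}|v_k|+\sum_{k\in I_2}\lambda_k\|y_k\|^2\le\frac{C\Psi}T.\tag{8}$$

*The energy.* Let $k-1,k\in I_2$. From (4) for a single step and (6) we get

$$E_k-\frac{\rho_k}{\rho_{k-1}}E_{k-1}\le-\tfrac12\|y_k-y_{k-1}\|^2+\frac{4\kappa}T(\lambda_{k-1}+\lambda_k)\|y_{k-1}\|^2+\eta_k.$$

Since $\lambda_k\|y_{k-1}\|^2\le2\lambda_k\|y_k\|^2+2\Lambda\|y_k-y_{k-1}\|^2$ and $8\kappa\Lambda/T\le1/2$, the right-hand side is at most

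$$\frac{8\kappa}T\big(\lambda_{k-1}\|y_{k-1}\|^2+\lambda_k\|y_k\|^2\big)+\eta_k.\tag{9}$$

Fix $i\in I_0$ and put $z_k=(\rho_i/\rho_k)E_k$. Then $z_k-z_{k-1}$ is at most $C$ times the quantity (9). By (5) and (8), these quantities add up to at most $C\Psi/T^2$, and $\sum_{I_2}\lambda_k|z_k|\le C\Psi/T$. Lemma 1.3 with $j=1$ and (5) now show that

$$\sum_{k\in I_1}\omega_k\le\frac{C\Psi}{T^2},\qquad\text{where }\ \omega_k=|z_k-z_{k-1}|+\eta_k.\tag{10}$$

*The velocity.* Let $\Lambda\le h\le T/(400\kappa)$ and $n\in I_0$. Let $l=l(n)$ be the first index with $\sigma_l\ge\sigma_n+h$. Then $\sigma_l-\sigma_n\le2h$ and $l\in I_1$. For $n<k\le l$, inequality (7) gives $\rho_k/\rho_n\ge \exp(-1/5)>3/4$, and

$$\Big|E_k-\frac{\rho_k}{\rho_n}E_n\Big|+\eta_k=\frac{\rho_k}{\rho_i}|z_k-z_n|+\eta_k\le C\sum_{m=n+1}^l\omega_m.$$

The mean of $y_{n+1},\dots,y_l$, weighted by the stepsizes, is $w=(x_n-x_l)/(\sigma_l-\sigma_n)$. Hence the weighted mean of $\frac12\|y_k-y_n\|^2$ is at least

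$$\tfrac12\|w-y_n\|^2\ge\tfrac14\|y_n\|^2-\tfrac12\|w\|^2.$$

Divide (4) by $\sigma_l-\sigma_n$ and insert these bounds. The coefficient of $\|y_n\|^2$ is at least $\frac14-\frac18$, so

$$\|y_n\|^2\le\frac{4\|x_l-x_n\|^2}{h^2}+C\sum_{k=n+1}^l\omega_k.\tag{11}$$

*i)* Take $h=T/(400\kappa)$. The Cauchy–Schwarz inequality and (8) give $\|x_l-x_n\|^2\le2h\sum_{I_1}\lambda_k\|y_k\|^2\le C\Psi$. The claim follows from (8), (10) and (11).

*ii)* Multiply (11) by $\lambda_n/T$ and sum over $n\in I_0$. The first terms contribute at most $8M^2/h^2$. For fixed $k$, the indices $n$ with $n<k\le l(n)$ satisfy $\sigma_k-2h\le\sigma_n<\sigma_k$, so their stepsizes add up to at most $3h$. By (10), the remaining terms contribute at most $Ch\Psi/T^3$. □

## 2. Rates of convergence

It remains to bound $\Psi$ in terms of the data. Since a barrier may be infinite on $\mathcal S$, we compare $x_n$ with a moving point. A *comparison sequence* is a sequence $\{u_n\}\subset D$ such that

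$$L=\|x_0-u_1\|+\sum_{n\ge2}\|u_n-u_{n-1}\|<\infty.$$

Writing $f_n^*=\inf f_n$, we define its *gaps* by

$$\delta_n=\big[\max\{F(u_n,r_n/2),F(u_n,2r_n)\}-f^*\big]^++\big[f^*-f_n^*\big]^++e_n.$$

The gaps do not depend on the iterates. When $\mathcal S\cap D\ne\emptyset$, the natural choice is a constant $u_n$ in this set. As in [12], a bar denotes weighted averages: $\overline{\delta_n}=\sigma_n^{-1}\sum_{k=1}^n\lambda_k\delta_k$.

**Lemma 2.1.** *For every comparison sequence and every $n$,*

$$\|x_n-u_n\|^2+\sum_{k=1}^n\lambda_k\psi_k\le2L^2+8\sum_{k=1}^n\lambda_k\delta_k.$$

**Proof.** We may assume the gaps are finite. Write $\delta_k=b_k+c_k+e_k$, in the order of the definition. Apply (2) with $z=u_k$, taking $s=2r_k$ if $q_k\ge0$ and $s=r_k/2$ otherwise. In both cases,

$$v_k+\tfrac12r_k|q_k|\le\langle y_k,x_k-u_k\rangle+b_k+\varepsilon_k.$$

Since $|v_k|\le v_k+2c_k$ and $\varepsilon_k\le e_k$, we get $\frac12\psi_k\le\langle y_k,x_k-u_k\rangle+2\delta_k$. Multiplication by $2\lambda_k$ leads to

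$$\|x_k-u_k\|^2+\lambda_k\psi_k\le\|x_{k-1}-u_k\|^2+4\lambda_k\delta_k.$$

Let $A_n$ be the left-hand side in the statement, and put $u_0=x_0$ and $A_0=0$. Then

$$A_k\le\big(\sqrt{A_{k-1}}+\|u_k-u_{k-1}\|\big)^2+4\lambda_k\delta_k.$$

By induction, $\sqrt{A_n}\le\sum_{k\le n}\|u_k-u_{k-1}\|+2\big(\sum_{k\le n}\lambda_k\delta_k\big)^{1/2}$. Squaring gives the result. □

**Theorem 2.2.** *Assume $\mathbf J$ and $\mathbf R$. For every comparison sequence and every $n$ with $\sigma_n\ge400\kappa\Lambda$,*

$$\sigma_n^2\|y_n\|^2+\sigma_n|f_n(x_n)-f^*|\le C\Big(L^2+\sum_{\sigma_k\le16\sigma_n}\lambda_k\delta_k\Big).\tag{12}$$

*Moreover:*

*i) If $\sum\lambda_n\delta_n<\infty$ for some comparison sequence, then*

$$\|y_n\|=o(1/\sigma_n)\qquad\text{and}\qquad|f_n(x_n)-f^*|=o(1/\sigma_n).$$

*ii) If $\overline{\delta_n}=\mathcal O(\sigma_n^{-\alpha})$ for some comparison sequence and some $\alpha\in(0,1)$, then*

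$$\|y_n\|=\mathcal O(\sigma_n^{-(1+\alpha)/2})\qquad\text{and}\qquad|f_n(x_n)-f^*|=\mathcal O(\sigma_n^{-\alpha}).$$

*If in addition $\{x_n\}$ is bounded, then $W(T)=\mathcal O(T^{-(2+\alpha)/3})$.*

*iii) If $\limsup\overline{\delta_n}$ can be made arbitrarily small by the choice of the comparison sequence, then $f_n(x_n)\to f^*$ and $\|y_n\|=o(\sigma_n^{-1/2})$. If in addition $\{x_n\}$ is bounded, then $W(T)=o(T^{-2/3})$.*

**Proof.** Lemma 2.1 and Proposition 1.4 *i)* with $T=\sigma_n$ give (12). By the same lemma, $\Psi(T)$ tends to $0$ in case *i)*, because $\sum\lambda_k\psi_k$ converges. It is $\mathcal O(T^{1-\alpha})$ in case *ii)* and $o(T)$ in case *iii)*. Proposition 1.4 *i)* then gives all the assertions on $y_n$ and $f_n(x_n)$.

Suppose $\{x_n\}$ has diameter $M<\infty$ and apply Proposition 1.4 *ii)*. In case *ii)* take $h=T^{(2+\alpha)/3}$, which is admissible for large $T$. In case *iii)* take $h=AT^{2/3}$ with $A>0$. This gives $\limsup T^{4/3}W(T)^2\le CM^2/A^2$, and $A$ is arbitrary. □

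**Remark 2.3.**

(1) Part *i)* supplies the velocity estimate assumed in [12, Remark 2.2]. It also gives the conclusion of that remark without strong convergence of $\{x_n\}$.

(2) For a bounded sequence in case *iii)*, the Cauchy–Schwarz inequality on dyadic windows gives $\sum_{k\le n}\|x_k-x_{k-1}\|=o(\sigma_n^{1/3})$. The bound $\sum\lambda_k\|y_k\|^2<\infty$ of [12, Proposition 1.5] yields only the exponent $1/2$.

(3) For $\lambda_n\equiv1$, part *i)* requires $\sum n^2\varepsilon_n<\infty$, which is more than [12] needs for the values. Some strengthening is unavoidable. If $f_n(x)=x^2/2$ on $\mathbf R$, then (1) means $|x_{n-1}-2y_n|\le\sqrt{2\varepsilon_n}$, so one can always choose $|y_n|\ge\sqrt{\varepsilon_n/2}$. Thus $\varepsilon_n=o(n^{-2})$ is necessary. □

For many schemes, $F$ remains convex when it is extended by $F(\cdot,0)=f$. This implies

$$F\big((1-t)z+tu,\ ts\big)\le(1-t)f(z)+tF(u,s)\tag{13}$$

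for all $z\in D_f$, $u\in D$, $s>0$ and $t\in(0,1]$. Comparison sequences are then easy to find.

**Corollary 2.4.** *Assume $\mathbf J$, $\mathbf R$ and (13), and let $r_n$ decrease to $0$.*

*i) If $\liminf f_n^*\ge f^*$ and $\overline{e_n}\to0$, the conclusions of Theorem 2.2 iii) hold.*

*ii) If $\mathcal S\ne\emptyset$, there is a comparison sequence with $\delta_n\le\mathcal O(r_n)+[f^*-f_n^*]^++e_n$.*

**Proof.** Fix $u\in D$ and $z\in D_f$. Put $t_n=r_n/r_1$ and $u_n=(1-t_n)z+t_nu$. By (13), for $c\in\{1/2,2\}$,

$$F(u_n,cr_n)\le(1-t_n)f(z)+t_nF(u,cr_1)=f(z)+\mathcal O(r_n).$$

In particular $u_n\in D$. Since $t_n$ decreases, $\{u_n\}$ is a comparison sequence. Taking $z\in\mathcal S$ proves *ii)*.

In *i)*, the convex function $r\mapsto\inf F(\cdot,r)$ is finite somewhere, hence everywhere. So the gaps are finite and $\limsup\overline{\delta_n}\le f(z)-f^*$, which is as small as we wish. □

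**Example 2.5.** The following schemes satisfy $\mathbf J$, because the perspective $(x,r)\mapsto rg(x/r)$ of a convex function $g$ is convex. As usual, $\Gamma_0(H)$ is the set of proper lower-semicontinuous convex functions.

(a) *Penalties and barriers.* Let $f$ equal $g_0\in\Gamma_0(H)$ on $\{g_1\le0,\dots,g_m\le0\}$ and $+\infty$ elsewhere. Here $g_1,\dots,g_m$ are finite, continuous and convex, and are all negative at some point of $\operatorname{dom}g_0$. Set

$$F(x,r)=g_0(x)+r\sum_{i=1}^m\theta\big(g_i(x)/r\big),$$

where $\theta\in\Gamma_0(\mathbf R)$ is nondecreasing, with domain $\mathbf R$ or $(-\infty,0)$. Inequality (13) follows from $g_i((1-t)z+tu)\le tg_i(u)$ for feasible $z$ and $i\ge1$.

By Slater's condition there is a Lagrange multiplier $\mu$, and Fenchel's inequality gives $f_n^*\ge f^*-r_n\sum_i\theta^*(\mu_i)$. Hence $[f^*-f_n^*]^+=\mathcal O(r_n)$ whenever $\theta^*$ is finite on $[0,\infty)$. This covers the exponential penalty, the quadratic penalty and the inverse barrier.

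For the logarithmic barrier $\theta(s)=-\log(-s)$, suppose also that $g_i\ge-B$ on the feasible set for all $i\geq1$. Then $f_n^*\ge f^*-mr_n\log(B/r_n)$.

(b) *Smoothing of a maximum.* Let $f=\max_{i\le m}g_i$ with $g_i\in\Gamma_0(H)$, and $F(x,r)=r\log\sum_i\exp(g_i(x)/r)$, as in [12, Example 2.4]. Then $f_n^*\ge f^*$, and (13) follows from $g_i((1-t)z+tu)\le(1-t)f(z)+tg_i(u)$.

(c) *Moreau envelopes.* Let $f=g_0+g_1$, where $g_0\in\Gamma_0(H)$ and $g_1$ is convex and $B$-Lipschitz. Set

$$F(x,r)=g_0(x)+\inf_\zeta\Big\{g_1(\zeta)+\frac{\|x-\zeta\|^2}{2r}\Big\}.$$

Then $f_n^*\ge f^*-B^2r_n/2$. Inequality (13) follows by testing the infimum at the points $(1-t)z+t\zeta$.

(d) *Tikhonov regularization.* Let $f\in\Gamma_0(H)$ and $F(x,r)=f(x)+\|x\|^2/(2r)$, now with $r_n\to\infty$. A constant sequence $u_n=z\in D_f$ has $\delta_n\le f(z)-f^*+\|z\|^2/r_n+e_n$.

Take exact iterations and $r_n=\sigma_n^{-\alpha}$ with $\alpha>0$, or $r_n=\sigma_n^\alpha$ in case (d). For the four penalty and barrier functions named in (a), and for (b), (c) and (d), we obtain

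$$f_n(x_n)\to f^*\qquad\text{and}\qquad\|y_n\|=o(\sigma_n^{-1/2}),$$

even if $f$ has no minimizer. If $\mathcal S\neq\emptyset$ and $\alpha>1$, both $\|y_n\|$ and $|f_n(x_n)-f^*|$ are $o(1/\sigma_n)$. □

## 3. Optimality of the rates and role of the hypotheses

A particular scheme can do better than Theorem 2.2 predicts (compare [6]). We show that the theorem is sharp for the class as a whole. Until Remark 3.4 we take

$$\lambda_n\equiv1,\qquad\varepsilon_n\equiv0,\qquad r_n=\sigma_n=n,\qquad u_n\equiv0,$$

so that $\mathbf R$ holds with $\kappa=1$.

First, no nonsummable convex bound on the gaps can replace the summability condition in part *i)*.

**Proposition 3.1.** *Let $\{\gamma_n\}_{n\ge0}$ be a convex sequence decreasing to $0$, with $\sum\gamma_n=\infty$. There are an approximation on $H=\ell^2$ satisfying $\mathbf J$ and an exact diagonal proximal sequence such that $\mathcal S=\{0\}$, $f_n$ decreases to $f$ uniformly on $D$, $\delta_n=\gamma_n$, and*

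$$\limsup_{n\to\infty}\sigma_n\|y_n\|=\infty.$$

**Proof.** Put $c_k=\gamma_{k-1}-2\gamma_k+\gamma_{k+1}\ge0$. Then $\gamma_n=\sum_{k\ge1}c_k(k-n)^+$, and therefore $\sum c_kk^2=\infty$. Split the positive integers into consecutive finite blocks $B_1,B_2,\dots$ such that

$$\sum_{k\in B_j}c_k\,k\lfloor k/4\rfloor\ge2j(j+1).\tag{14}$$

Let $K_j=\max B_j$, so that $K_j\ge j$. On the cone $D=\{x\in\ell^2\ |\ x^j\ge0\text{ for all }j\}$ define

$$f(x)=\sum_j\frac{x^j}{K_j},\qquad F(x,s)=f(x)+\sum_j\sum_{k\in B_j}c_k\Big(k-2s-\frac{kx^j}{2j}\Big)^+,$$

and let both functions be $+\infty$ outside $D$. (The function $f$ is of the type used in [12, Example 3.3].) Then $F$ is convex, lower-semicontinuous and finite on $D\times(0,\infty)$. Also $0\le f_n-f\le\gamma_{2n}$ on $D$, and $\delta_n=F(0,n/2)=\gamma_n$.

Start at $x_0=0$. The proximal step acts on each coordinate separately. Fix $j$ and write $t_n=x_n^j$. The optimality condition gives $t_n-t_{n-1}\ge-1/K_j$ for all $n$. If $t_n<j$, the positive parts with $k\ge4n$ are strictly positive, and so

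$$t_n-t_{n-1}\ge\sum_{k\in B_j,\ k\ge4n}\frac{c_kk}{2j}-\frac1{K_j}.$$

If we had $t_n<j$ for all $n\le K_j$, summation and (14) would give $t_{K_j}\ge j$, a contradiction. Hence $t_m\ge j$ for some $m$ with $1\le m\le K_j$.

For $n=jK_j$ it follows that $t_n\ge j-(n-m)/K_j>0$. At this index all the positive parts with $k\in B_j$ vanish near $t_n$. Thus $y_n^j=1/K_j$ and $n\|y_n\|\ge j$. □

For the exponents we use a partial converse of Lemma 1.2. It rests on the standard interpolation of convex data by a supremum of affine functions (see, for instance, [13]).

**Lemma 3.2.** *Let $\{x_n\}_{n\ge0}\subset H$ and $y_n=x_{n-1}-x_n$. Let $\{E_n\}$ be a summable sequence such that $p_n:=E_n-\frac12\|y_n\|^2\ge0$ and*

$$\tfrac12\|y_k-y_n\|^2\le E_n-E_k\qquad\text{for }1\le n<k.\tag{15}$$

*Put $v_n=\sum_{k>n}(E_k+\frac12\|y_k\|^2)$ and*

$$\varphi_n(x,s)=v_n+\langle y_n,x-x_n\rangle-p_n(s-n),\qquad F=\sup_{n\ge1}\varphi_n^+.$$

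*Then $F$ is convex and nonincreasing in $s$, and $y_n\in\partial F(\cdot,n)(x_n)$ for every $n\ge1$.*

**Proof.** A direct computation gives

$$v_l-\varphi_n(x_l,l)=\begin{cases}\displaystyle\sum_{k=n+1}^l\big[E_n-E_k-\tfrac12\|y_k-y_n\|^2\big]&\text{if }l>n,\\[2ex]\displaystyle\sum_{k=l+1}^n\big[E_k-E_n+\tfrac12\|y_k-y_n\|^2\big]&\text{if }l<n.\end{cases}$$

Both sums are nonnegative by (15). Since $\varphi_l(x_l,l)=v_l\ge0$, the affine minorant $\varphi_l$ of $F$ is exact at $(x_l,l)$. This gives the inclusion. The other assertions follow from the definition of $F$ and $p_n\ge0$. □

**Proposition 3.3.** *Let $0<\alpha<1$. There are a finite approximation on $H=\mathbf R$ satisfying $\mathbf J$, with $f_n$ decreasing to $f\equiv0$ and $\delta_n=\mathcal O(n^{-\alpha})$, and a bounded exact diagonal proximal sequence such that*

$$\limsup_{n\to\infty}n^{(1+\alpha)/2}|y_n|>0\qquad\text{and}\qquad\liminf_{T\to\infty}T^{(2+\alpha)/3}\,W(T)>0.$$

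**Proof.** For $j\ge1$ put

$$a_j=2^{-j(1+\alpha)/2},\qquad h_j=\big\lceil2^{j(2+\alpha)/3}\big\rceil,\qquad N_j=\Big\lfloor\frac{2^j-2}{2h_j}\Big\rfloor.$$

Let $x_0=0$ and $y_1=0$. On the block $2^j\le n<2^{j+1}$ we prescribe the velocities as follows. The first two are $a_j$ and $-a_j$. Next come $N_j$ round trips, each made of $h_j$ velocities equal to $1/h_j$ and then $h_j$ velocities equal to $-1/h_j$. The remaining ones are zero.

Clearly $|x_n|\le1$, and $|y_n|=n^{-(1+\alpha)/2}$ for $n=2^j$. Since $h_j=o(2^j)$, all but $o(T)$ indices in $[T,2T]$ belong to round trips. This proves the two lower bounds.

To construct the approximation, define

$$E_n=n^{-1-\alpha}+\sum_{k>n,\ y_k\ne y_{k-1}}\big(y_{k-1}^2+y_k^2\big).$$

Each run of equal velocities contributes at most twice the square of its value to this sum. So the velocities of the $j$-th block contribute at most

$$4a_j^2+4N_j/h_j^2\le6\cdot2^{-j(1+\alpha)},$$

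and $E_n=\mathcal O(n^{-1-\alpha})$.

The velocity changes infinitely often, so $E_n\ge n^{-1-\alpha}+y_n^2$. The sequence $\{E_n\}$ is decreasing. If $k>n$ and $y_k\ne y_n$, the first and last changes between these indices show that $E_n-E_k\ge y_n^2+y_k^2$. Thus (15) holds. Let $F$ be the function given by Lemma 3.2.

We have $p_n\ge n^{-1-\alpha}$, while $v_n$, $np_n$ and $|y_n|$ are all $\mathcal O(n^{-\alpha})$. Hence there is a constant $c$ such that, with $A=c(1+|x|)$,

$$\varphi_n(x,s)\le An^{-\alpha}-sn^{-1-\alpha}.$$

The right-hand side is positive only if $n>s/A$. Therefore $0\le F(x,s)\le A^{1+\alpha}s^{-\alpha}$ for all $s>0$. It follows that $F$ is finite, $f_n$ decreases to $0$, and $\delta_n=\mathcal O(n^{-\alpha})$. □

Thus a single sequence on the real line attains both velocity exponents of Theorem 2.2 *ii)*. Since $\alpha$ can be arbitrarily small, the exponents $1/2$ and $2/3$ in part *iii)* cannot be increased either.

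**Remark 3.4.** Neither of the two hypotheses can be dropped.

(1) *Joint convexity.* Take $H=\mathbf R$, $\lambda_n\equiv1$ and $\varepsilon_n\equiv0$. For $j\ge0$ let $z_j=\sum_{i>j}4^{-i}$ and $b_j=\sum_{i>j}16^{-i}$, and define

$$f_n(x)=b_j+4^{-j}(x-z_j)^+\qquad\text{for }8^j\le n<8^{j+1}.$$

Since $(x-z_j)^+\le4^{-j}+(x-z_{j-1})^+$, these convex functions decrease to $f\equiv0$. Moreover $\sum f_n(0)<\infty$, so all the assumptions of [12, Proposition 2.1] hold.

Starting from $x_0=z_0$, we get $x_n=z_j$ for $8^j\le n<8^{j+1}$. Hence $\sigma_n|y_n|=2^j$ at $n=8^j$ for $j\ge1$. Monotone convergence with summable gaps at a minimizer therefore does not imply $\|y_n\|=\mathcal O(1/\sigma_n)$.

(2) *Regularity of the schedule.* Consider the quadratic penalty $F(x,r)=-x+(x^+)^2/(2r)$ for minimizing $-x$ over $x\le0$. Take $r_n=2^{-n}$, with $\lambda_n=1$ for odd $n$ and $\lambda_n=r_n$ for even $n$. For exact iterations and $u_n\equiv0$, the gaps $\delta_n=r_n/2$ are summable.

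Starting from $x_0=1$, induction gives $x_n=r_n(x_{n-1}+\lambda_n)/(r_n+\lambda_n)\ge r_n$. Thus, for every even $n$,

$$y_n=\frac{x_{n-1}-r_n}{r_n+\lambda_n}\ge\frac12.$$

So some restriction on the schedule is needed even for $y_n\to0$. We do not claim that $\mathbf R$ is the weakest possible one. □
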